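# Evolutionary Dynamics in Continuous-time Finite-state Mean Field Games: Exact Stability at a Finite Time-scale Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pedroso, Agazzi, Heemels, and Salazar study a large population whose players move among finitely many states and occasionally revise their policies. For concave potential games, stable games, and regular evolutionarily stable sets, they show that trajectories end up near the mixed stationary Nash equilibria (MSNE). Their error bound vanishes only as the ratio $\epsilon$ of the revision rate to the state transition rate tends to zero. We prove exact convergence for all $\epsilon$ below a positive threshold in three settings. The first is potential games, under pairwise comparison or separable excess payoff protocols. The second is games whose payoff Jacobian is negative definite or cocoercive in an aggregate, under impartial pairwise comparison or separable excess payoff protocols. The third, which is local, is regular evolutionarily stable sets, under the latter protocols with positive slope at zero. For these positive-slope protocols, the equilibrium gap in every stable game is $O(\epsilon+1/t)$. Examples show that the order $\epsilon$ is attained, that separability cannot be dropped, and that some time-scale separation is necessary.

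## I. Introduction

In [1], [2], Pedroso et al. model the evolution of a population playing a dynamic game by the master equation

$$
\dot\mu_u=R_{\mathrm d}^cQ^u\mu_u+\sum_v\big(\mu_v\rho_{vu}-\mu_u\rho_{uv}\big).\tag{1}
$$

Here $u$ is a deterministic policy of class $c$, and the vector $\mu_u$ lists the mass using $u$ in each state. The matrix $Q^u$ generates the state transitions, and $\rho_{uv}$ is the rate of revision from $u$ to $v$.

The main results of [2] on non-strict MSNE concern slow revisions. Asymptotic stability is proved in [2, Theorem 3] when the associated static game has a Lyapunov function with quadratic bounds. As that paper observes, such functions are generally unavailable for whole families of protocols. For those families, [2, Theorem 4, Corollaries 4–6] gives ultimate boundedness instead. The separation required depends on the tolerance, so these results leave open whether trajectories converge at any fixed $\epsilon>0$.

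> This paper gives conditions under which one finite time-scale separation yields exact convergence. It also shows that, under the hypotheses of [2, Corollaries 4 and 5] alone, convergence can fail for every small $\epsilon$.

Section II first proves a stability theorem for generic protocols that contains [2, Theorem 3] and needs no quadratic bounds. It then treats global stability, local stability, and instability. Section III applies the results to the medium access game of [2].

The closest result outside [2] that we know is due to Kara, Martins, and Arcak [3]. They prove convergence under Erlang revision clocks in potential games and, by a two time-scale argument, in strictly contractive games. Their payoffs depend only on the strategy distribution. In (1), payoffs also depend on the fast variable, and equilibria often form a continuum.

Our proofs build on the composite Lyapunov method [4, Chap. 11], the Lyapunov functions of Sandholm [5] and Hofbauer and Sandholm [6], and their use as storage functions [7]–[9]. The penalty on suboptimal policies in the local analysis comes from [5, Chap. 8]. It is known that payoff smoothing can destabilize a stable game [8], and that nonseparable excess payoff dynamics can cycle in one [6]. Our examples adapt these two mechanisms to (1).

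### A. Preliminaries

There are finitely many classes $c$, with masses $m^c>0$ summing to one. Each has finite state and action sets. Sums over pairs of policies run within a class. The compact convex set of joint state-policy distributions is $X$, and $\|\cdot\|$ is the $\ell_1$ norm.

We keep the standing assumptions of [2]. Each policy has one recurrent class, and hence one stationary distribution $\eta^u$. Payoffs are

$$
F_u(\mu)=\sum_{s,a}\eta^u(s)\,u(a|s)\,r^c(s,a,\mu_{\mathcal S\times\mathcal A}),
$$

where the rewards are continuously differentiable in the state-action distribution $\mu_{\mathcal S\times\mathcal A}$. Write

$$
x_u=\mathbf 1^\top\mu_u,\qquad z_u=\mu_u-x_u\eta^u,\qquad p=F(\mu).
$$

The rates $\rho_{uv}=\rho_{uv}(p,x)\ge0$ are locally Lipschitz. Time is normalized so that $\sum_{v\ne u}\rho_{uv}\le1$ on $X$, and $\epsilon=1/\min_cR_{\mathrm d}^c$.

The policy distribution $x$ lies in a product of simplices $D_x$, with tangent space $TX$. Put $\bar\mu(x)=(x_u\eta^u)_u$. The *steady-state game* is $\mathcal F(x)=F(\bar\mu(x))$, and $\mathrm{MSNE}=\bar\mu(\mathrm{NE}(\mathcal F))$. The game is *stable* if $h^\top D\mathcal F(x)h\le0$ for all $x\in D_x$ and $h\in TX$. The *equilibrium gap*

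$$
G(x)=\max_{y\in D_x}(y-x)^\top\mathcal F(x)
$$

vanishes exactly on $\mathrm{NE}(\mathcal F)$.

Let $\hat p_v$ be $p_v$ minus the average payoff of its class. We use the following families of protocols.

- *Pairwise comparison:* $\rho_{uv}$ depends only on $p$ and is positive exactly when $p_v>p_u$. It is *impartial* if $\rho_{uv}=\varphi_v(p_v-p_u)$.
- *Imitative via comparison:* $\rho_{uv}=x_v\psi_{uv}(p,x)/m^c$, where $\psi_{uv}\ge0$ is locally Lipschitz and is positive exactly when $p_v>p_u$.
- *Excess payoff:* $\rho_{uv}=\tau_v(\hat p^c)$, where $s^\top\tau(s)>0$ whenever $s$ has a positive entry. It is *separable* if $\rho_{uv}=\varphi_v(\hat p_v)$.

Each $\varphi_v$ is positive exactly on $(0,\infty)$, and need not be monotone. An impartial or separable protocol has *positive slope* if $\liminf_{s\downarrow0}\varphi_v(s)/s>0$ for all $v$. This holds for the Smith and Brown–von Neumann–Nash protocols, in which $\varphi_v(s)=\ell[s]_+$.

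The letters $K,k$ denote positive constants that may change between occurrences. They do not depend on the rates $R_{\mathrm d}^c$, the initial condition, or time. Differential inequalities hold almost everywhere.

## II. Two Time-scale Stability of MSNE

Summing (1) over states and subtracting $\dot x_u\eta^u$ gives

$$
\begin{aligned}
\dot x_u&=f_u(x,p):=\sum_v(x_v\rho_{vu}-x_u\rho_{uv}),\\
\dot z_u&=R_{\mathrm d}^cQ^uz_u+\sum_v(z_v\rho_{vu}-z_u\rho_{uv})+\sum_vx_v\rho_{vu}(\eta^v-\eta^u).
\end{aligned}\tag{2}
$$

The *reduced model* is $\dot x=f(x,\mathcal F(x))$. Define the total revision flow and the size of the forcing in the second equation by

$$
J=\sum_{u,v}x_u\rho_{uv},\qquad 
\Gamma=\sum_u\Big\|\sum_vx_v\rho_{vu}(\eta^v-\eta^u)\Big\|.
$$

Then $\|\dot x\|\le2J$ and $\Gamma\le\Delta J$, where $\Delta\in(0,2]$ is any upper bound on the distances $\|\eta^u-\eta^v\|$.

Choose $M\ge1$ and $\lambda>0$ such that $\|e^{tQ^u}\zeta\|\le Me^{-\lambda t}\|\zeta\|$ for every policy $u$ and every zero-sum vector $\zeta$. For a family $\zeta=(\zeta_u)_u$ of zero-sum vectors, set

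$$
N(\zeta)=\sum_u\sup_{t\ge0}e^{\lambda t}\|e^{tQ^u}\zeta_u\|,\qquad \beta=\lambda/\epsilon-M.
$$

This norm satisfies $\|\zeta\|\le N(\zeta)\le M\|\zeta\|$.

**Lemma 1.** *Along any trajectory of (1), the following hold.*

*(i) Let $\zeta(t)$ be a locally Lipschitz family of zero-sum vectors satisfying*

$$
\dot\zeta_u=R_{\mathrm d}^cQ^u\zeta_u+\sum_v(\zeta_v\rho_{vu}-\zeta_u\rho_{uv})+d_u.
$$

*Then $\frac{d}{dt}N(\zeta)\le-\beta N(\zeta)+M\|d\|$. The same holds within each class, with $\beta^c=\lambda R_{\mathrm d}^c-M$.*

*(ii) $\|z\|\le(\epsilon M/\lambda)(\|\dot z\|+6J)$.*

*Proof.* See Appendix A. ∎

The next theorem compares the decrease of a Lyapunov function with the forcing $\Gamma$, where [2] compares it with the distance to equilibrium. Write $\dot V_0(x)=\nabla V(x)^\top f(x,\mathcal F(x))$.

**Theorem 1.** *Let the protocols be arbitrary and let $V$ be continuously differentiable on $\bar D_x\subseteq D_x$. Suppose that there are $a,b>0$ such that*

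$$
\nabla V(x)^\top f(x,F(\mu))\le-a\Gamma^2+b\|z\|^2\tag{3}
$$

*for all $\mu\in X$ with $x\in\bar D_x$. Let $\epsilon<\lambda/\big(M(1+\sqrt{b/a})\big)$.*

*(i) Every trajectory for which $x(t)$ stays in a compact subset of $\bar D_x$ approaches $\{\bar\mu(x):\dot V_0(x)=0\}$.*

*(ii) Suppose that $\bar D_x$ contains a neighborhood of a closed set $\mathcal M_{\mathcal F}\subseteq\mathrm{NE}(\mathcal F)$. If $V$ and $-\dot V_0$ vanish on $\mathcal M_{\mathcal F}$ and are positive elsewhere, then $\mathcal M=\bar\mu(\mathcal M_{\mathcal F})$ is asymptotically stable. The stability is global if $\bar D_x=D_x$.*

*Proof.* See Appendix B. ∎

**Remark 1.** Theorem 1 contains [2, Theorem 3]. With $d=d_{\mathcal M_{\mathcal F}}(x)$, that theorem assumes that $V$ is positive definite, that $\dot V_0\le-\gamma_1d^2$ and $\|\nabla V\|\le\gamma_2d$, and that the revision term of (1) vanishes at every MSNE. The last assumption gives $\Gamma=0$ on $\mathcal M$, so $\Gamma\le K(d+\|z\|)$. The left side of (3) is at most $-\gamma_1d^2+Kd\|z\|$, and (3) follows from Young's inequality.

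The inclusion is strict, because those assumptions force $\|f(x,\mathcal F(x))\|\ge kd$. For two policies with $\mathcal F(x)=(-x_1,0)$, the Smith protocol gives $\dot x_1=-\ell x_1^2$. This violates the bound, yet Corollary 1 below applies.

### A. Global Stability of MSNE

Two more constants make the threshold explicit for potential games. Let $L>0$ be such that any two entries of $F(\mu)-\mathcal F(x)$ in one class differ by at most $L\|z\|$. Put $\iota_{uv}=p_v-p_u$ for the two comparison families, and $\iota_{uv}=\hat p_v$ for separable excess payoff protocols. The rates are Lipschitz and vanish when $\iota_{uv}\le0$. Hence there are $\ell_{uv}\ge0$ and $\Lambda>0$ such that, on $X$,

$$
\rho_{uv}\le\ell_{uv}[\iota_{uv}]_+,\qquad\sum_v\ell_{uv}\le\Lambda.\tag{4}
$$

**Corollary 1.** *Let each class use a pairwise comparison, separable excess payoff, or imitative via comparison protocol. Suppose that $\mathcal F=\nabla U$ and*

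$$
\epsilon<\frac{\lambda}{M(1+\Lambda L\Delta)}.
$$

*(i) If no class is imitative, every trajectory approaches $\mathrm{MSNE}$. If also $U$ is concave, $\mathrm{MSNE}$ is globally asymptotically stable.*

*(ii) If $U$ is concave, $\mathrm{MSNE}$ is Lyapunov stable even with imitative classes. It attracts every trajectory for which some $x^\star\in\mathrm{NE}(\mathcal F)$ satisfies $x_u^\star>0\Rightarrow x_u(0)>0$ in all imitative classes.*

*Proof.* See Appendix C. ∎

For these protocols, Corollary 1 replaces the ultimate bound of [2, Corollary 4] by convergence. Without imitation, it also dispenses with concavity.

For games without a potential, negative definiteness of $D\mathcal F$ on all of $TX$ is too strong a requirement. The number of policies can be exponential in the number of states, and many policy distributions then induce the same payoffs. We therefore impose conditions on an aggregate.

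**Definition 1.** An *aggregate representation* of $F$ consists of a linear map $A$, a continuously differentiable map $g$, and a constant vector $p^0$ such that

$$
F(\mu)=p^0+\Pi^\top g(A\mu),\qquad\text{where }\Pi x:=A\bar\mu(x).\tag{5}
$$

Every game has such a representation, with $A\mu=\mu_{\mathcal S\times\mathcal A}$, $g=r$, and $p^0=0$. Coarser aggregates, such as resource loads, may also be available.

**Theorem 2.** *Let each class use an impartial pairwise comparison or a separable excess payoff protocol. Suppose that some aggregate representation satisfies one of the following conditions.*

*(a) $h^\top D\mathcal F(x)h<0$ for all $x\in D_x$ and $h\in TX\setminus\ker\Pi$.*

*(b) The map $g$ is cocoercive: for some $\kappa>0$, we have $\xi^\top Dg(y)\xi\le-\kappa\|Dg(y)\xi\|^2$ for all $y\in AX$ and $\xi\in\operatorname{span}(AX-AX)$.*

*Then there is $\epsilon^\star>0$ such that $\mathrm{MSNE}$ is globally asymptotically stable for every $\epsilon<\epsilon^\star$.*

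*Proof.* See Appendix D. ∎

Different classes may use different families. The obstacle in the proof is that revisions along $\ker\Pi$ force $z$, while the game does not damp them. We overcome it by differentiating the second equation of (2) and using a Lyapunov function that depends on $\dot z$.

For arbitrary stable games and positive-slope protocols, the next result quantifies [2, Corollary 5].

**Theorem 3.** *Let $\mathcal F$ be stable. Let each class use an impartial pairwise comparison or a separable excess payoff protocol, with positive slope. Then, for all $\epsilon>0$, all initial conditions, and all $t>0$,*

$$
G(x(t))+\|z(t)\|\le K(\epsilon+1/t).
$$

*Proof.* See Appendix E. ∎

### B. Local Stability of $\mathcal M$

Let $A$ be any linear map such that $F(\mu)=\tilde F(A\mu)$ with $\tilde F$ continuously differentiable, and put $\Pi x=A\bar\mu(x)$. Fix $x^\star\in\mathrm{NE}(\mathcal F)$, and let $\mathcal U^\star$ be the set of policies that are optimal in their class at $x^\star$. Define

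$$
\mathcal T=\{h\in TX:h_u=0\ \ \forall u\notin\mathcal U^\star\},\qquad
\mathcal M_{\mathcal F}=D_x\cap\big(x^\star+(\mathcal T\cap\ker\Pi)\big).
$$

Payoffs are constant on $\mathcal M_{\mathcal F}$, so $\mathcal M=\bar\mu(\mathcal M_{\mathcal F})\subseteq\mathrm{MSNE}$. Following [2], $\mathcal M$ is a *regular evolutionarily stable set* (ESS) if some point of $\mathcal M_{\mathcal F}$ uses every policy in $\mathcal U^\star$ and

$$
h^\top D\mathcal F(x^\star)h<0\qquad\forall h\in\mathcal T\setminus\ker\Pi.\tag{6}
$$

**Theorem 4.** *Let each class use an impartial pairwise comparison or a separable excess payoff protocol. Assume one of the following.*

*(a) Condition (6) holds and $A$ comes from an aggregate representation.*

*(b) The set $\mathcal M$ is a regular ESS and all protocols have positive slope.*

*Then there are $\epsilon^\star,B_0>0$ such that, for every $\epsilon<\epsilon^\star$, the set $\mathcal M$ is asymptotically stable and attracts all trajectories with $d_{\mathcal M}(\mu(0))\le B_0$.*

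*If (b) holds and all classes use pairwise comparison protocols, each such trajectory has a limit $\mu^\infty\in\mathcal M$, and $\|\mu(t)-\mu^\infty\|\le Ke^{-kt}$.*

*Proof.* See Appendix F. ∎

**Remark 2.** Case (a) includes the state-action aggregate and needs no condition on supports. One case of [2, Corollary 6] is not upgraded here: a protocol without positive slope, combined with a map $A$ for which (5) is unavailable.

### C. Instability of MSNE

The following examples show why restrictions on the game, the protocol, and $\epsilon$ are needed.

**Theorem 5.** *There are single-class games, each with a unique MSNE $\bar\mu(x^\star)$, with the following properties.*

*(i) The game $\mathcal F$ is stable and the protocol is Smith's. For every sufficiently small $\epsilon>0$, every trajectory starting at $\bar\mu(x)$ with $x\ne x^\star$ satisfies*

$$
\liminf_{t\to\infty}G(x(t))\ge k\epsilon.
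$$

*(ii) The conclusion of (i) holds with $\mathcal F(x)=-x$ and a nonseparable excess payoff protocol.*

*(iii) We have $\mathcal F(x)=-x$, the protocol is Smith's, and the MSNE is unstable for every $\epsilon>6$.*

*Proof.* See Appendix G. ∎

> By (i), the order $\epsilon$ in Theorem 3 is sharp, and Theorem 2 does not extend to all stable games. By (ii), Corollary 1 does not extend to all excess payoff protocols. By (iii), a strongly concave potential does not remove the need for time-scale separation.

## III. Medium Access Game: Exact Stability

In the medium access game of [2], action $a$ transmits at power $P_a$ and earns $P_ag(y)$, where

$$
y=\sum_aP_a\,\mu_{\mathcal S\times\mathcal A}[\mathcal S,a],\qquad g(y)=\frac1{a_0+a_1y}-a_2.
$$

The positive constants $a_0,a_1,a_2$ are held fixed as revisions are slowed down. This is an aggregate representation with $\Pi x=\sum_u\bar P_ux_u$, where $\bar P_u$ is the stationary mean power of policy $u$. Since $g'<0$ and $h^\top D\mathcal F(x)h=g'(\Pi x)(\Pi h)^2$, condition (a) of Theorem 2 holds for all parameter values.

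Suppose that $g$ has a zero $y^\star$ strictly between $\min_u\bar P_u$ and $\max_u\bar P_u$. The equilibria maximize the concave potential $\int_0^{\Pi x}g$, so they form the set $\{x\in D_x:\Pi x=y^\star\}$. This set contains a fully mixed point and is a regular ESS. By Theorems 2 and 4, under the Smith protocol with small $\epsilon$, every trajectory converges exponentially to a single MSNE.

## IV. Conclusion

For the protocols specified above, a finite time-scale separation gives exact convergence in potential games, in games that are negative definite or cocoercive in an aggregate, and near regular ESS. In general stable games with positive-slope protocols, the long-run equilibrium gap is at most of order $\epsilon$, and this order is attained.

## Appendix

### A. Proof of Lemma 1

For small $s>0$,

$$
\zeta_u(t+s)=\Big(1-s\sum_{v\ne u}\rho_{uv}\Big)e^{sR_{\mathrm d}^cQ^u}\zeta_u(t)+s\Big(\sum_{v\ne u}\zeta_v\rho_{vu}+d_u\Big)+o(s).
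$$

The exponential contracts the $u$-th summand of $N$ by the factor $e^{-s\lambda R_{\mathrm d}^c}$. The second terms together have $N$-norm at most $sM(\|\zeta\|+\|d\|)$. Summing over one class, or over all classes, proves (i).

Since $\|z_u\|\le2x_u$, the two sums in the second equation of (2) have total norm at most $6J$. On zero-sum vectors, $Q^u$ has the inverse $-\int_0^\infty e^{tQ^u}dt$, whose norm is at most $M/\lambda$. This proves (ii). ∎

### B. Proof of Theorem 1

The bound on $\epsilon$ says that $\beta>M\sqrt{b/a}$. Put $\nu=V+(a\beta/M^2)N(z)^2$. By (3) and Lemma 1(i),

$$
\dot\nu\le-a\Big(\Gamma-\frac{\beta}{M}N(z)\Big)^2-\Big(\frac{a\beta^2}{M^2}-b\Big)N(z)^2.
$$

Under the hypothesis of (i), $\nu$ is constant on the limit set of the trajectory, which is invariant. Hence $z=0$ on that set. Trajectories in it solve the reduced model with $V$ constant, so $\dot V_0=0$ there.

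In (ii), $\nu$ is positive definite with respect to $\mathcal M$ and nonincreasing. Thus $\mathcal M$ is Lyapunov stable, and (i) gives attraction. ∎

### C. Proof of Corollary 1

For all three families, $P:=p^\top\dot x=\sum_{u,v}x_u\rho_{uv}\iota_{uv}$. By (4), $\rho_{uv}^2\le\ell_{uv}\rho_{uv}\iota_{uv}$. The Cauchy–Schwarz inequality then gives, in any game,

$$
J^2\le\Lambda P.\tag{7}
$$

Take $V=\max U-U$. Then

$$
\nabla V^\top f(x,p)=-P+(p-\mathcal F(x))^\top\dot x
\le-\frac{J^2}{\Lambda}+LJ\|z\|
\le-\frac{\Gamma^2}{2\Lambda\Delta^2}+\frac{\Lambda L^2}{2}\|z\|^2.
$$

So (3) holds with $\sqrt{b/a}=\Lambda L\Delta$. By Theorem 1 and (7), every limit point has $z=0$ and $J=0$. At such a point, the used policies of each class have equal payoffs, and in nonimitative classes they are optimal. If $U$ is concave, then $\mathrm{NE}(\mathcal F)=\operatorname{argmax}U$, so the function $\nu$ of Appendix B is positive definite with respect to $\mathrm{MSNE}$. This proves (i) and the stability claim in (ii).

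For attraction in (ii), let $\Omega$ be the limit set of $x(t)$. It is compact and connected. Suppose that $y,y'\in\Omega$ have the same support, and put $h=y'-y$. The nonincreasing function $s\mapsto h^\top\mathcal F(y+sh)$ vanishes at $0$ and $1$. Therefore $h^\top D\mathcal F(y+sh)h=0$ for $s\in[0,1]$.

As a form on $TX$, $D\mathcal F$ is symmetric and negative semidefinite. It follows that $h_1^\top D\mathcal F(y+sh)h=0$ for all $h_1\in TX$, so payoff differences within each class agree at $y$ and $y'$. The excess payoff vector on $\Omega$ thus depends only on the support. Being continuous with finitely many values, it is constant on $\Omega$.

If some $y\in\Omega$ is not an equilibrium, concavity gives $(x^\star-y)^\top\mathcal F(y)>0$. Some policy $v$ with $x_v^\star>0$ then has positive excess payoff throughout $\Omega$. Its class must be imitative, so $x_v(0)>0$. Its growth rate

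$$
\dot x_v/x_v=\sum_u(x_u/m^c)(\psi_{uv}-\psi_{vu})
$$

is continuous and positive on $\bar\mu(\Omega)$. Hence $x_v(t)$ eventually grows exponentially, which is impossible. ∎

### D. Proof of Theorem 2

We use the storage function $S(x,p)=\sum_cS^c$ of [6], [7] and its dissipation $\sigma=\sum_c\sigma^c$. For an impartial pairwise comparison class, set

$$
\Psi_u=\sum_w\int_0^{p_w-p_u}\varphi_w,\qquad S^c=\sum_ux_u\Psi_u,\qquad
\sigma^c=\sum_{u,v}x_u\rho_{uv}(\Psi_u-\Psi_v).
$$

For a separable excess payoff class, set $T^c=\sum_v\varphi_v(\hat p_v)$ and

$$
P^c=m^c\sum_v\varphi_v(\hat p_v)\hat p_v,\qquad
S^c=m^c\sum_v\int_0^{\hat p_v}\varphi_v,\qquad\sigma^c=T^cP^c.
$$

In both cases $\nabla_pS=f$, while $\nabla_xS^c$ equals $\Psi$ and $-T^cp^c$, respectively. Thus

$$
\dot S=\dot x^\top\dot p-\sigma.\tag{8}
$$

Both $S$ and $\sigma$ are nonnegative. Each vanishes exactly when $x$ uses only policies that are optimal for $p$, and then $J=0$.

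Regard $\omega=\dot z$ as a function of $\mu$ through (2), and define

$$
W=S+N(\omega)^2.
$$

When $J=0$, we have $\omega_u=R_{\mathrm d}^cQ^uz_u$. Hence $W$ and $\sigma+\|\omega\|^2$ are continuous and vanish exactly on $\mathrm{MSNE}$.

**Lemma 2.** *For these protocols, in any game and for all sufficiently small $\epsilon$,*

$$
\dot W\le\dot x^\top\dot p+K\epsilon\|\dot p\|^2-\sigma/2-\beta N(\omega)^2.\tag{9}
$$

*Proof.* Differentiating (2) shows that $\omega$ satisfies the equation in Lemma 1(i), with

$$
d_u=\sum_v(z_v\dot\rho_{vu}-z_u\dot\rho_{uv})+\sum_v(x_v\dot\rho_{vu}+\dot x_v\rho_{vu})(\eta^v-\eta^u).
$$

We claim that

$$
|\dot\rho_{vu}|+|\dot x_v|\rho_{vu}\le K(\|\dot p\|+\sqrt\sigma).\tag{10}
$$

Let $\ell$ be a Lipschitz constant of the functions $\varphi_v$ on the range of payoff differences.

Consider a pairwise comparison class. The bound on $\dot\rho$ is immediate. Suppose that $\rho_{uv}>0$, and fix any policy $w$ of the class. The interval $[p_w-p_v,p_w-p_u]$ has length at least $\rho_{uv}/\ell$. At its endpoints, $\varphi_w$ takes the values $\rho_{vw}$ and $\rho_{uw}$. If $\alpha$ is either value, Lipschitz continuity gives

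$$
\Psi_u-\Psi_v\ge\int_{p_w-p_v}^{p_w-p_u}\varphi_w
\ge\frac{\alpha}{2\ell}\min\{\rho_{uv},\alpha\}\ge\frac{\rho_{uv}\alpha^2}{2\ell}.
$$

The last step uses that the rates are at most one. Therefore $(x_u\rho_{uv}\alpha)^2\le2\ell\sigma$. After relabeling, this bounds every term on the right of

$$
|\dot x_v|\rho_{vu}\le\sum_wx_w\rho_{wv}\rho_{vu}+\sum_wx_v\rho_{vw}\rho_{vu}
$$

by $\sqrt{2\ell\sigma}$, which proves (10) for this class.

In an excess payoff class, $k(T^c)^2\le P^c\le KT^c$, and $T^c$ is bounded. Thus $(P^c)^2+(T^c)^4\le K\sigma$. Moreover,

$$
\Big|\frac{d}{dt}\hat p_u\Big|\le2\|\dot p\|+P^c/m^c,\qquad|\dot x_v|\rho_{vu}\le(T^c)^2.
$$

This proves (10) in the second case.

Lemma 1(i) now gives

$$
\frac{d}{dt}N(\omega)^2\le-2\beta N(\omega)^2+KN(\omega)(\|\dot p\|+\sqrt\sigma)
\le-\beta N(\omega)^2+K\epsilon(\|\dot p\|^2+\sigma).
$$

Adding (8) proves (9). ∎

To prove the theorem, we establish

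$$
\dot x^\top\dot p\le-k\|\dot p\|^2+K\|\omega\|^2.\tag{11}
$$

Put $y=A\mu$ and $\dot g=Dg(y)\dot y$. Then $\dot y=\Pi\dot x+A\omega$ and $\dot p=\Pi^\top\dot g$. Under (b),

$$
\dot x^\top\dot p=(\dot y-A\omega)^\top\dot g\le-\kappa\|\dot g\|^2+K\|\omega\|\|\dot g\|,
$$

so (11) holds on all of $X$.

Under (a), $Dg(\Pi x)$ is negative definite on the subspace $\Pi(TX)$ for every $x\in D_x$. By compactness, there is $r_0>0$ such that $\xi^\top Dg(A\mu)\xi\le-k\|\xi\|^2$ on that subspace whenever $N(z)\le r_0$. In this region,

$$
\dot x^\top\dot p\le-k\|\Pi\dot x\|^2+K\|\Pi\dot x\|\|\omega\|,\qquad
\|\dot p\|\le K(\|\Pi\dot x\|+\|\omega\|),
$$

which gives (11). Also $\frac{d}{dt}N(z)\le-\beta N(z)+2M$, because $\Gamma\le2$. For small $\epsilon$, the region is therefore a positively invariant neighborhood of $\mathrm{MSNE}$ that every trajectory enters.

In either case, (9) and (11) give $\dot W\le-k(\sigma+\|\omega\|^2)$ in the relevant region for small $\epsilon$. Positive definiteness of $W$ gives stability. The function $\sigma+\|\omega\|^2$ is integrable and uniformly continuous along each trajectory, so it tends to zero. This gives global attraction. ∎

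### E. Proof of Theorem 3

Since $G$ and $z$ are bounded, it suffices to treat small $\epsilon$. A bar denotes evaluation at $\bar p=\mathcal F(x)$. Put $V=S(x,\bar p)$, and let $\gamma_u$ be the best payoff in the class of $u$ minus $\bar p_u$.

Positive slope gives $ks\le\varphi_v(s)\le Ks$ for nonnegative $s$ in the range of payoff differences. In a pairwise comparison class, $\bar S^c$ is therefore comparable to $\sum_ux_u\gamma_u^2$. Keeping only revisions to a best policy, and applying Jensen's inequality, gives

$$
\bar\sigma^c\ge k\sum_ux_u\gamma_u^3\ge k(\bar S^c)^{3/2}.
$$

In an excess payoff class, $\bar T^c$, $\bar S^c$, and $\bar\sigma^c$ are comparable to the first, second, and third powers of the largest excess payoff. In both cases we obtain

$$
G+\bar J\le K\sqrt V,\qquad\bar\sigma\ge kV^{3/2}.
$$

Next, $\|f-\bar f\|+|J-\bar J|\le K\|z\|$ and

$$
\dot V=-\bar\sigma+\nabla_xS(x,\bar p)^\top(f-\bar f)+\bar f^\top D\mathcal F(x)f.
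$$

Stability of $\mathcal F$ bounds the last term by $K\sqrt V\|z\|$. An excess payoff class contributes at most $K\bar T^c\|z\|\le K\sqrt V\|z\|$ to the middle term. A pairwise comparison class contributes

$$
\sum_{u,v}x_u(\rho_{uv}-\bar\rho_{uv})(\bar\Psi_v-\bar\Psi_u).
$$

If $\bar p_v\ge\bar p_u$, the summand is at most $K\|z\|x_u\bar\Psi_u\le K\|z\|V$. If $\bar p_v<\bar p_u$, it vanishes unless $\bar p_u-\bar p_v\le L\|z\|$, and then it is at most $K\|z\|^2$. Thus

$$
\dot V\le-kV^{3/2}+K\|z\|(\sqrt V+\|z\|).
$$

Let $E=V+N(z)^2$. We have $\Gamma\le K(\sqrt V+\|z\|)$, and $N(z)$ is bounded. Lemma 1(i) and Young's inequality give, for small $\epsilon$,

$$
\dot E\le-kV^{3/2}+KN(z)\sqrt V-(2\beta-K)N(z)^2\le-kE^{3/2}+K\epsilon E.
$$

For a suitable $K$, the function $Y=\sqrt E-K\epsilon$ therefore satisfies $\dot Y\le-kY^2$ wherever it is positive. Hence $Y(t)\le1/(kt)$. Since $G+\|z\|\le K\sqrt E$, the theorem follows. ∎

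### F. Proof of Theorem 4

Work in $\mathcal O=\{\mu\in X:d_{\mathcal M}(\mu)\le r\}$, with $r$ small. The constants $K,k$ below do not depend on $r$. Put $y^\star=\Pi x^\star$, $p^\star=\mathcal F(x^\star)$, and $D^\star=D\tilde F(y^\star)$. All aggregates that occur are within $Kr$ of $y^\star$. Let $\vartheta$ bound the variation there of $D\tilde F$ and, in case (a), of $Dg$. We can take $\vartheta\to0$ as $r\to0$.

*Step 1: the bilinear form.* On $\mathcal T$, define $\mathcal B(h_1,h_2)=h_1^\top D^\star\Pi h_2$. For $h\in\mathcal T$ and $h_0\in\mathcal T\cap\ker\Pi$, condition (6) gives

$$
0\ge\mathcal B(h+sh_0,h+sh_0)=\mathcal B(h,h)+s\mathcal B(h_0,h)\qquad\forall s\in\mathbb R.
$$

So $\mathcal B(h_0,h)=0$, and $\mathcal B$ depends only on the images of its arguments under $\Pi$. Consequently,

$$
|\mathcal B(h_1,h_2)|\le K\|\Pi h_1\|\|\Pi h_2\|,\qquad\mathcal B(h,h)\le-k\|\Pi h\|^2.\tag{12}
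$$

*Step 2: suboptimal policies.* Let $\delta^c$ be the mass of class $c$ outside $\mathcal U^\star$, and let $\delta=\sum_c\delta^c$. In $\mathcal O$, these policies trail those in $\mathcal U^\star$, and also the class average, by a fixed margin.

In a pairwise comparison class, it follows that $\dot\delta^c\le-k\delta^c$ and $\sum_{u\notin\mathcal U^\star}|\dot x_u|\le2\delta^c$. In an excess payoff class, $\dot x_u=-T^cx_u$ for $u\notin\mathcal U^\star$. Hence

$$
-1\le\dot\delta\le0,\qquad\sum_{u\notin\mathcal U^\star}|\dot x_u|\le K|\dot\delta|.
$$

Form $\tilde x$ from $x$ by moving the mass $\delta^c$ to a fixed policy of $\mathcal U^\star$ in each class. Set

$$
h=\dot{\tilde x}\in\mathcal T,\qquad\xi=\Pi(\tilde x-x^\star),\qquad
\mathcal D=\|\dot\xi\|^2+\|\omega\|^2+|\dot\delta|.
$$

Then $\dot\xi=\Pi h$, $\|h\|\le2J$, and $\|\dot x-h\|\le K|\dot\delta|$. The chain rule gives

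$$
\|\dot p-D^\star\dot\xi\|\le Ke,\qquad\|\dot p\|^2\le K\mathcal D,\qquad
\text{where }e:=\vartheta\|\dot\xi\|+|\dot\delta|+\|\omega\|.\tag{13}
$$

Steps 3 and 4 show that, for small $r$ and $\epsilon$,

$$
\mathcal O\cap\mathrm{MSNE}=\mathcal M,\qquad|h^\top(\dot p-D^\star\dot\xi)|\le Ke\sqrt{\mathcal D}.\tag{14}
$$

*Step 3: case (a).* Here $\tilde F=p^0+\Pi^\top g$, so

$$
h^\top(\dot p-D^\star\dot\xi)=\dot\xi^\top\big(Dg(A\mu)A\dot\mu-Dg(y^\star)\dot\xi\big).
$$

This has modulus at most $K\|\dot\xi\|e$. An MSNE in $\mathcal O$ has $\delta=0$ and satisfies

$$
0\le(x-x^\star)^\top(\mathcal F(x)-p^\star)=\xi^\top\big(g(y^\star+\xi)-g(y^\star)\big)\le-(k-K\vartheta)\|\xi\|^2.
$$

Thus $\xi=0$, and (14) holds.

*Step 4: case (b).* We first prove the error bound

$$
\delta+\|\xi\|\le KG(x).\tag{15}
$$

The payoff margin gives $\delta\le KG(x)$. Since $G$ is Lipschitz, also $G(\tilde x)\le KG(x)$. Suppose that $\xi\ne0$. Some point of $\mathcal M_{\mathcal F}$ uses all of $\mathcal U^\star$. Hence, for a fixed $s>0$ independent of $\xi$, there is $x'\in D_x\cap(x^\star+\mathcal T)$ with $\Pi(x'-x^\star)=-s\xi/\|\xi\|$. As $p^\star$ is orthogonal to $\mathcal T$, Step 1 gives

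$$
\begin{aligned}
G(\tilde x)&\ge(x'-\tilde x)^\top(\mathcal F(\tilde x)-p^\star)\\
&\ge\mathcal B(x'-\tilde x,\tilde x-x^\star)-K\vartheta\|\xi\|\ge(ks-K\vartheta)\|\xi\|.
\end{aligned}
$$

This proves (15), and with it the first part of (14).

By positive slope, the gap computed with $p$ in place of $\mathcal F(x)$ is at most $KJ$. Thus $G(x)\le KJ+L\|z\|$. Lemma 1(ii) and (15) yield

$$
\|z\|\le K\epsilon(J+\|\omega\|),\qquad\|\xi\|\le K(J+\|\omega\|).
$$

We also have $\delta^2\le K|\dot\delta|$. For pairwise comparison classes this follows from Step 2. For excess payoff classes, $\sum_ux_u\hat p_u=0$ forces $\max_u\hat p_u\ge k\delta^c$, so $T^c\ge k\delta^c$.

Now $P=p^\top\dot x\le(p-p^\star)^\top h+K|\dot\delta|$, and

$$
\|p-p^\star-D^\star\xi\|\le K(\vartheta\|\xi\|+\delta+\|z\|).
$$

Using (12), the preceding bounds, and (7), we obtain

$$
\begin{aligned}
P&\le K\|\dot\xi\|\|\xi\|+KJ(\vartheta\|\xi\|+\delta+\|z\|)+K|\dot\delta|\\
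&\le K(\vartheta+\epsilon)P+K\sqrt{P\mathcal D}+K\mathcal D.
\end{aligned}
$$

For small $r$ and $\epsilon$, this implies

$$
P\le K\mathcal D.\tag{16}
$$

Hence $\|h\|\le2J\le K\sqrt{\mathcal D}$, and (13) completes the proof of (14).

*Step 5: stability.* By (12)–(14) and Young's inequality, for small $r$ there is a constant $K_0$ such that

$$
\dot x^\top\dot p\le-k\|\dot\xi\|^2+Ke\sqrt{\mathcal D}\le-k\mathcal D+K_0(\|\omega\|^2+|\dot\delta|).
$$

Put $\nu=W+K_0\delta$. For small $\epsilon$, Lemma 2 and (13) give

$$
\dot\nu\le-k(\mathcal D+\sigma)\quad\text{in }\mathcal O.\tag{17}
$$

Both $\nu$ and $\sigma+\|\omega\|^2$ vanish in $\mathcal O$ exactly on $\mathcal M$. As in Appendix D, $\mathcal M$ is asymptotically stable and attracts every trajectory that stays in $\mathcal O$.

*Step 6: a basin independent of $\epsilon$.* Fix $r$. On the compact set $\{d_{\mathcal M}=r\}$, the function $S+\|z\|^2$ is bounded below by some $k_r>0$ that is independent of $\epsilon$. For small $\epsilon$, Lemma 1(ii) gives $S+\|z\|^2\le\nu+K\epsilon^2$. So $\nu\ge k_r/2$ on that set.

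Let $d_0=d_{\mathcal M}(\mu(0))$, attained at $\bar\mu(x^0)$, and put $Y=\|x-x^0\|+N(z)$. The flow $J$ is Lipschitz and vanishes on $\mathcal M$, so $J\le KY$. Lemma 1(i) gives $\dot Y\le KY$, and hence $Y\le Kd_0$ on $[0,1]$. The classwise form of that lemma then gives

$$
\|z^c(1)\|\le Kd_0\big(e^{-\beta^c}+1/\beta^c\big)\le Kd_0/R_{\mathrm d}^c.
$$

Thus $\|\omega(1)\|\le Kd_0$ and $\nu(\mu(1))\le Kd_0$. Choose $B_0$ so that $KB_0<\min\{r,k_r/2\}$. By (17), a trajectory with $d_0\le B_0$ never leaves $\mathcal O$.

*Step 7: exponential convergence.* For pairwise comparison protocols with positive slope, $S$ and $P$ are both comparable to $\sum_ux_u(\max_vp_v-p_u)^2$, where the maximum is taken within the class. Also $\delta\le K|\dot\delta|$. By (16), $\nu\le K\mathcal D$, so (17) gives $\nu(\mu(t))\le Ke^{-kt}$ for $t\ge1$.

By (7) and Lemma 1(ii), $\|\dot x\|+\|z\|\le K\sqrt\nu$. Integrating $\dot x$ proves the last assertion. ∎

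### G. Proof of Theorem 5

*The games.* Fix integers $n,H$ and an $n\times n$ matrix $\Theta$. The states are $0$ and the pairs $(a,j)$ with $1\le a\le n$ and $1\le j\le H$. In state $0$, a player chooses $a$ and moves to $(a,1)$. Every other state has one action, which leads from $(a,j)$ to $(a,j+1)$, and from $(a,H)$ to $0$. There are $n$ policies, and $\eta^a$ is uniform on the cycle through $(a,1)$.

Let $q_a^j$ be $H+1$ times the total mass in state $(a,j)$. The reward in state $(a,H)$ is $(H+1)(\Theta q^H)_a$, and all other rewards are zero. Then $F(\mu)=\Theta q^H$ and $\mathcal F(x)=\Theta x$.

Call $j$ the phase of state $(a,j)$, and give state $0$ phase zero. Every transition advances the phase by one, modulo $H+1$. Given the revision rates along a trajectory, the masses indexed by phase and policy solve a linear system, of which $x_u(t)/(H+1)$ is a solution. Thus the set $X_0$ on which every policy spreads its mass equally over the phases is invariant. It contains $\bar\mu(D_x)$, and on it

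$$
\epsilon\dot q^1=x-q^1,\qquad\epsilon\dot q^j=q^{j-1}-q^j\quad(j\ge2).\tag{18}
$$

*Parts (i) and (ii).* Take $n=3$ and $H=1$, and let $|\cdot|$ be the Euclidean norm. Put $\xi=x-\mathbf 1/3$, $\chi=q^1-\mathbf 1/3$, and

$$
B=\frac1{\sqrt3}\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix}.
$$

Identify the plane $\mathbf 1^\perp$ with $\mathbb C$, so that $B$ acts as multiplication by $i$. Below, $\ell>0$ is fixed and small enough for the normalization of the rates. In both examples, the unique equilibrium is $\mathbf 1/3$. We show that on $X_0$

$$
\dot\xi=i\ell\chi+\mathcal R,\qquad\epsilon\dot\chi=\xi-\chi,\qquad|\mathcal R|\le K|\chi|(|\xi|+|\chi|).\tag{19}
$$

For (i), take $\Theta=B$, which gives a stable game, and $\rho_{uv}=\ell[p_v-p_u]_+$. Then $p=B\chi$ and $\dot x=\ell p+O(|\xi||p|)$, which is (19).

For (ii), take $\Theta=-I$. Define $\tau(0)=0$ and, for $s\ne0$,

$$
\frac{\tau(s)}{\ell}=\min\Big\{1,\frac{4|s_+|^2}{|s|^2}\Big\}\big(|s|\mathbf 1-Bs\big)+\Big(\frac{4|\mathbf 1^\top s|}{|s|}+|s|\Big)s_+.
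$$

This map is nonnegative. Apart from the term $|s|s_+$, it is positively homogeneous of degree one and Lipschitz on the sphere, so it is locally Lipschitz. Since $s^\top Bs=0$, we have $s^\top\tau(s)\ge\ell|s||s_+|^2$. It is therefore an excess payoff protocol.

On $\mathbf 1^\perp$ we have $|s_+|^2\ge|s|^2/3$, so $\tau(s)=\ell(|s|\mathbf 1-Bs+|s|s_+)$ there. Substituting $\hat p=-\chi+(\xi^\top\chi)\mathbf 1$ into $\dot x=\tau(\hat p)-x\mathbf 1^\top\tau(\hat p)$ and using Lipschitz continuity gives (19).

Let $\alpha=i\ell+\epsilon\ell^2+O(\epsilon^2)$ be the bounded root of $\epsilon\alpha^2+\alpha=i\ell$, and put $\zeta=\xi+\epsilon\alpha\chi$. Then

$$
\dot\zeta=\alpha\zeta+\mathcal R,\qquad\epsilon\dot\chi=\zeta-(1+\epsilon\alpha)\chi.
$$

For small $\epsilon$, $\operatorname{Re}\alpha\ge\ell^2\epsilon/2$. The initial conditions in the theorem have $\chi=\xi\ne0$, so they lie in the cone $|\chi|<2|\zeta|$.

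In the closed cone, $\frac{d}{dt}|\zeta|\ge-K|\zeta|$, so $\zeta$ cannot reach zero there. On its boundary, $\frac{d}{dt}|\chi|\le-|\zeta|/\epsilon$. The cone is therefore positively invariant for small $\epsilon$. Inside it, $|\zeta|/2\le|\xi|\le2|\zeta|$ and

$$
\frac{d}{dt}|\zeta|\ge|\zeta|\big(\ell^2\epsilon/2-K|\zeta|\big).
$$

Thus $\liminf_{t\to\infty}|\xi(t)|\ge k\epsilon$. Finally, $G(x)=\max_u(B\xi)_u$ in (i), and $G(x)=\max_u(-\xi_u)+|\xi|^2$ in (ii). Both are at least $|\xi|/\sqrt6$.

*Part (iii).* Take $n=H=2$, $\Theta=-I$, and the Smith protocol with $\ell=1/3$. The rates are at most one, because $|p_1-p_2|\le3$ on $X$. With $\xi=x_1-1/2$ and $\chi_j=q_1^j-1/2$, the dynamics on $X_0$ give

$$
\dot\xi=-\ell\chi_2-2\ell\xi|\chi_2|,\qquad\epsilon\dot\chi_1=\xi-\chi_1,\qquad\epsilon\dot\chi_2=\chi_1-\chi_2.
$$

The linear part has characteristic equation $s(1+\epsilon s)^2+\ell=0$. By the Routh–Hurwitz criterion, it has roots with positive real part when $\epsilon\ell>2$. The remainder is quadratically small, so the origin is unstable by Lyapunov's indirect method.

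Every small $(\xi,\chi_1,\chi_2)$ is realized by a point of $X_0$ comparably close to the MSNE. Indeed, take $\mu[0,u]=x_u/3$, and let $(3\mu[(a,j),u])_{a,u}$ be a maximal coupling of $q^j$ and $x$. Hence the MSNE is unstable for $\epsilon>6$. ∎
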